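\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{\bf The Minimax Error in Estimating the Number of Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the number of communities $K\le m_0$ in a degree-corrected block model whose signal-to-noise ratio (SNR) is at least $a$. Jin, Ke, Luo and Wang gave a consistent estimate when $a$ exceeds $\sqrt{\log n}$ times a factor that grows with the degree heterogeneity. They showed that none exists when $a\to0$, and left constant $a$ open.

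For every $m_0$ and $a<1$, we find the exact limit of the minimax probability of error, provided that the ratio of the two leading eigenvalues is below a positive constant depending on $(m_0,a)$. The limit is the value of an explicit Gaussian sequence problem and can be approached in polynomial time. Under any fixed gap between these two eigenvalues, the limiting error has order $(1-a)^{1/16}/\sqrt{\log(1/(1-a))}$ as $a\uparrow1$. With or without a gap, consistency is possible if and only if $\liminf a\ge1$. We also give a confidence lower bound for $K$ that is valid with no condition on the SNR. No result restricts the ratio of the largest to the smallest degree parameter.

The main tool is a Schur complement of the adjacency matrix that clips the large eigenvalues without estimating them and preserves the small ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, without self-edges. In the degree-corrected block model (DCBM) \cite{KN}, the entries above the diagonal are independent Bernoulli variables with
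\begin{equation}\label{model}
\PP(A_{ij}=1)=\Omega_{ij},\qquad \Omega=\Theta\Pi P\Pi'\Theta .
\end{equation}
Here $\Theta=\diag(\theta_1,\ldots,\theta_n)$ holds positive degree parameters. Row $i$ of $\Pi\in\{0,1\}^{n\times K}$ has a single $1$, which marks the community of node $i$. The matrix $P$ is symmetric, nonnegative and non-singular, with unit diagonal. Let $\lambda_1\ge|\lambda_2|\ge\cdots\ge|\lambda_K|>0$ list the nonzero eigenvalues of $\Omega$ by magnitude. We wish to estimate $K$, and we measure the difficulty by $\mathrm{SNR}=|\lambda_K|/\sqrt{\lambda_1}$.

Jin, Ke, Luo and Wang \cite{JKLW} introduced the Stepwise Goodness-of-Fit (StGoF) estimate for this problem. Their Theorems 3.1 and 3.3 show that it is a level-$(1-\alpha)$ confidence lower bound for $K$ and that it errs with probability at most $\alpha+o(1)$. Both theorems assume, besides regularity conditions, that
\begin{equation}\label{oldSNR}
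\frac{\theta_{\min}}{\theta_{\max}}\cdot\frac{\|\theta\|}{\sqrt{\theta_{\max}\|\theta\|_1}}\cdot\mathrm{SNR}\ \ge\ C_0\sqrt{\log n}.
\end{equation}
Their Theorem 3.5 shows that the minimax error is at least $1/6+o(1)$ if the SNR may tend to $0$. They leave the range between a constant and $\sqrt{\log n}$ for future work. This suggests two questions.
\begin{itemize}
\item (Q1) What is the smallest achievable probability of error at a constant SNR?
\item (Q2) Is there a confidence lower bound that is valid at every SNR and equals $K$ when the SNR is large enough? Validity should not depend on \eqref{oldSNR}, since that condition involves the unknown $K$.
\end{itemize}

{\bf Example 1}. Suppose $K=4$ and the eigenvalues are $n^{0.8}$, $n^{0.6}$, $0.9n^{0.4}$ and $-0.8n^{0.4}$. Then $\mathrm{SNR}=0.8$, and the error is decided by the last two eigenvalues, which lie below the noise level $n^{0.4}$. To answer (Q1), a method must remove the effect of the first two, whose number and sizes are unknown, while losing almost no information about the last two.

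\subsection{Related literature and our contributions}

Testing approaches have been extended since \cite{JKLW}. Jin {\it et al}.\ \cite{JKTW} give goodness-of-fit statistics with an $N(0,1)$ limit for four block models; for DCBM their analysis uses exact recovery of the labels. Wu {\it et al}.\ \cite{Wu} allow $K$ to diverge, but assume comparable edge probabilities much larger than $n^{-1/3}$ and $|\lambda_K|\ge c\lambda_1/K$. For the stochastic block model (SBM), where the $\theta_i$ are equal, penalized likelihood is consistent at diverging degree \cite{CLM}.

Spectral approaches reach the Kesten--Stigum level $\mathrm{SNR}=1$ from above. In sparse models with restricted heterogeneity, eigenvalues with $|\lambda_j|>\sqrt{\lambda_1}$ produce outliers of the non-backtracking matrix \cite{BLM,GLM,SM}; see \cite{SZ,DM} for the Bethe Hessian. Counting outliers does not address eigenvalues at or below this level.

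Below this level, cycle counts determine the likelihood ratio between an Erd\H{o}s--R\'enyi graph and a given two-community SBM \cite{MNS,Ban,BM}. See \cite{MSS} for more general sparse models and \cite{OMH} for testing in spiked covariance models. The closest work to (Q1) is by Jung, Chung and Lee \cite{JCL}; see also \cite{HLY} for balanced SBMs. In a spiked Wigner model whose spikes share one {\it known} subcritical size, they estimate the rank by rounding a linear spectral statistic, and compute the error. They also prove optimality for testing one rank against another when that size is small. In our problem the eigenvalues have unknown signs and sizes, possibly of different orders, and the noise variances are unknown and heterogeneous.

Our contributions are as follows.
\begin{itemize}
\item For (Q1), we bound the minimax error on both sides by values of a Gaussian sequence problem. The bounds are equal when $|\lambda_2|/\lambda_1$ is below a positive constant. This includes the case where $P$ approaches the matrix of ones, which \cite{JKLW} singles out as the hardest. Under the eigen-gap condition of \cite{JKLW}, the bounds agree up to constant factors as the SNR increases to $1$, and give the exponent $1/16$.
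\item For (Q2), we remove \eqref{oldSNR} entirely from the confidence statement of \cite{JKLW}, and replace it by $\mathrm{SNR}\ge a>1$ in the error bound $\alpha+o(1)$.
\item Both results rest on {\it clipped cycle counts}, which are asymptotically Gaussian for all configurations of eigenvalues. No community detection is used.
\end{itemize}

Several tools are borrowed. The stepwise scheme and the standardization by raw cycle counts follow \cite{JKLW,JKL,JKTW}. Color coding is due to \cite{AYZ} and was used for block models in \cite{HS}. The benefit of asymmetric noise matrices is known from \cite{CCF,BCN}, and the expansion of a determinant into orthogonal terms from \cite{BCG}. Our lower bound combines small subgraph conditioning \cite{Janson,Ban} with a sub-Gaussian second moment bound as in \cite{PWBM}.

\subsection{Content}
Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:main} states the main results. Section~\ref{sec:key} presents the reduction to the Gaussian problem. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

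\section{The clipped cycle fitting (CCF) algorithm}\label{sec:alg}

Write $p_k(\zeta)=\sum_j\zeta_j^k$ for a vector $\zeta$, and let $\ii=\sqrt{-1}$. Put $T=\max\{4,\log\log n\}$ and $\epsilon=1/T$. Fix $\alpha\in(0,1)$ and an integer $L\ge3$, and let $q$ be the upper $\alpha$-quantile of $\chi^2_{L-2}$.

\begin{itemize}
\item {\it (a). Counting}. Give each node an independent uniform color from $\lceil\log n\rceil$ colors. For a square matrix $B$ indexed by a set of nodes and $k\ge3$, let
\[
\cyc_k(B)=\sum_{i_1,\ldots,i_k\text{ of distinct colors}}B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}.
\]
Set $C_k=\cyc_k(A)$, $\tau=T^2\,2^{\lfloor(\log_2C_4)/8\rfloor}$ and $z=\ii T/\tau$.

\item {\it (b). Clipping}. Assign the nodes independently to groups $V_0,V_1,V_2,V_3$ with probabilities $1-3\epsilon,\epsilon,\epsilon,\epsilon$. Let $A_{gh}$ be the $V_g\times V_h$ block of $A$, and put
\[
A_{\rm in}=\begin{bmatrix}A_{01}&0&0\end{bmatrix},\quad
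A_\circ=\begin{bmatrix}0&A_{12}&0\\0&0&A_{23}\\A_{31}&0&0\end{bmatrix},\quad
A_{\rm out}=\begin{bmatrix}0\\-A_{20}\\A_{30}\end{bmatrix}.
\]
The clipped matrix and the clipped cycle counts are
\begin{equation}\label{clip}
\widetilde A=A_{00}+zA_{\rm in}(I-zA_\circ)^{-1}A_{\rm out},\qquad S_k=(1-3\epsilon)^{-k}\cyc_k(\widetilde A).
\end{equation}

\item {\it (c). Fitting and termination}. For $m=1,2,\ldots$, compute
\[
\psi_n^{(m)}=\inf_{\zeta\in\mathbb C^m}\sum_{k=3}^L\frac{|S_k-p_k(\zeta)|^2}{2kC_k}.
\]
Output the first $m$ with $\psi_n^{(m)}\le q$, and call it $\widehat K_\alpha$.
\end{itemize}
If a step is undefined we output $1$; this has probability $o(1)$.

Step (b) acts on the eigenvalues of $\Omega$ through the function
\begin{equation}\label{f}
f(\lambda)=\lambda\,\frac{1+(\lambda/\tau)^2}{1+\ii(\lambda/\tau)^3},\qquad
\min\{|\lambda|,\tau\}\le|f(\lambda)|\le2\min\{|\lambda|,\tau\}.
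\end{equation}
The inequalities follow from $1\le(1+y^2)/\sqrt{1+y^6}\le2$ for $|y|\le1$, applied to $y=\lambda/\tau$ or $\tau/\lambda$. We will see that $\tau\asymp T^2\sqrt{\lambda_1}$. Thus eigenvalues at the noise level are almost unchanged, while large ones are brought down to slightly above that level and can still be counted.

The counts need $O(n^4)$ arithmetic operations. Indeed, there are at most $2n$ sets of colors. For each set, the matrix of sums over paths that use each of its colors once is obtained from those of smaller sets in $O(n^3)$ operations. The size of the problem in (c) does not depend on $n$.

\section{The validity and optimality of CCF}\label{sec:main}

Fix $m_0\ge2$, a constant $0<c_0\le1/(2m_0)$, and any sequence $\omega_n\to\infty$ with $\omega_n=o(\sqrt{n/\log n})$. Let $\theta^{(k)}$ be the restriction of $\theta$ to community $k$. We assume
\begin{equation}\label{cond}
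\begin{gathered}
K\le m_0,\qquad \max_{k,\ell}P_{k\ell}\le1/c_0,\qquad \min_k\|\theta^{(k)}\|^2\ge c_0\|\theta\|^2,\\
\|\theta\|\ge\omega_n,\qquad \theta_{\max}\le(\log n)^{-1/2}.
\end{gathered}
\end{equation}
For suitable $c_0$ and $\omega_n$, this follows from conditions (3.1)--(3.2) of \cite{JKLW}. For $a\ge0$ and $0<\kappa\le1$, let $\M_n(a,\kappa)$ be the class of DCBMs satisfying \eqref{cond} and
\[
|\lambda_K|\ge a\sqrt{\lambda_1},\qquad |\lambda_j|\le\kappa\lambda_1\quad(2\le j\le K).
\]
The last condition is void for $\kappa=1$. The eigen-gap condition (3.4) of \cite{JKLW} implies it for some $\kappa<1$.\footnote{With $H=\diag(\|\theta^{(k)}\|/\|\theta\|)$, the $\lambda_j$ are the eigenvalues of $\|\theta\|^2HPH$. That condition separates the other positive eigenvalues from $\lambda_1$. Since $HPH-c_0I$ has nonnegative entries, Perron's theorem gives $\lambda_j\ge-\lambda_1+2c_0\|\theta\|^2$.}

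\subsection{A confidence lower bound with no signal condition}

\begin{thm}\label{thm:CLB}
Fix $\alpha\in(0,1)$ and $L\ge3$. Then $\limsup_n\sup_{\M_n(0,1)}\PP(\widehat K_\alpha>K)\le\alpha$.
\end{thm}

\subsection{The under-fitting case}

\begin{thm}\label{thm:under}
Fix $\alpha\in(0,1)$ and $a>1$. There is $L_*=L_*(m_0,a,\alpha)$ such that for each fixed $L\ge L_*$, $\limsup_n\sup_{\M_n(a,1)}\PP(\widehat K_\alpha\ne K)\le\alpha$.
\end{thm}

These are the two guarantees that \cite{JKLW} proves for the StGoF estimate under \eqref{oldSNR}. The logarithm, the heterogeneity factor and the eigen-gap condition are no longer needed.

\subsection{The minimax error and the shape of the phase transition}

We turn to (Q1). Taking the infimum over all estimates, randomized or not, let
\[
r_n(a,\kappa)=\inf_{\widehat K}\sup_{\M_n(a,\kappa)}\PP(\widehat K\ne K).
\]
Its limit is described by the following problem. For $0<a<1$ and $r\ge0$, let $\mathcal S_r(a)$ be the set of real vectors $s$ of any dimension $d(s)\in\{0,\ldots,r\}$ with $a\le|s_j|<1$ for all $j$. Given a bounded sequence $v_k\ge1$, we observe
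\begin{equation}\label{game}
Y_k=p_k(s)+\sqrt{2kv_k}\,Z_k,\qquad k=3,4,\ldots,\qquad Z_k\overset{iid}{\sim}N(0,1),
\end{equation}
and must guess $d(s)$. Define, again allowing randomized rules,
\[
R_r(a;v)=\inf_{\hat d}\sup_{s\in\mathcal S_r(a)}\PP_s(\hat d\ne d(s)).
\]
Write $R_r(a)$ when $v_k\equiv1$. Finally, put
\[
\overline R(a,\kappa)=\max_{1\le b\le m_0}R_{m_0-b}(a;v^{(b)}),\qquad v_k^{(b)}=1+(b-1)\kappa^k .
\]
The term $b=1$ is $R_{m_0-1}(a)$. The next two theorems are our main results.

\begin{thm}\label{thm:main}
For all $0<a<1$ and $0<\kappa\le1$,
\[
R_{m_0-1}(a)\le\liminf_nr_n(a,\kappa)\le\limsup_nr_n(a,\kappa)\le\overline R(a,\kappa).
\]
The estimate CCF* of Section~\ref{sec:key} attains the upper bound to within any prescribed $\gamma>0$.
\end{thm}

\begin{thm}\label{thm:value}
The bounds in Theorem~\ref{thm:main} have the following properties.
\begin{itemize}
\item[(a)] For every $0<a<1$ there is $\kappa_0=\kappa_0(m_0,a)>0$ such that they coincide for $\kappa\le\kappa_0$, and hence
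\[
\lim_{n\to\infty}r_n(a,\kappa)=R_{m_0-1}(a).
\]
We can take $\kappa_0=1$ if $m_0=2$, or if $a$ is below a positive constant depending on $m_0$.
\item[(b)] For every $\kappa<1$, as $a\uparrow1$,
\[
R_{m_0-1}(a)\asymp\overline R(a,\kappa)\asymp\frac{(1-a)^{1/16}}{\sqrt{\log(1/(1-a))}},
\]
with constants depending only on $(m_0,\kappa)$. Also, $\overline R(a,1)\to0$.
\item[(c)] $R_{m_0-1}(a)$ is positive and strictly increasing in $m_0$, and tends to $1-1/m_0$ as $a\downarrow0$.
\end{itemize}
\end{thm}

Since $\M_n(a,\kappa)$ shrinks as $a$ grows, and a uniform guess has error $1-1/m_0$, we obtain the following.

\begin{cor}
Fix $0<\kappa\le1$ and a bounded sequence $a_n\ge0$. Then $r_n(a_n,\kappa)\to0$ if and only if $\liminf a_n\ge1$. If $a_n\to0$, then $r_n(a_n,\kappa)\to1-1/m_0$.
\end{cor}

So $K$ can be estimated consistently at $\mathrm{SNR}=1$ itself. The transition is continuous but steep: by \eqref{twopoint} below, the limiting error at $a=0.99$ still exceeds $0.28$. The corollary also replaces the constant $1/6$ of \cite{JKLW} by the sharp one.

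\section{Reduction to the Gaussian sequence problem}\label{sec:key}

\subsection{Normality of the clipped cycle counts}

\begin{thm}\label{thm:gauss}
Along any sequence of DCBMs satisfying \eqref{cond}, $C_k/\tr(\Omega^k)\to1$ in probability for each $k\ge3$. For each fixed $L$, the variables
\[
Z_{n,k}=\frac{S_k-\sum_{j=1}^Kf(\lambda_j)^k}{\sqrt{2kC_k}},\qquad 3\le k\le L,
\]
converge jointly in law to independent real $N(0,1)$ variables.
\end{thm}

Two features of \eqref{clip} make this work. First, after clipping, the signal exceeds the noise level only by a power of $\log\log n$, so relative errors of size $(\log n)^{-c}$ are harmless. Second, $A_{\rm in}$, $A_\circ$ and $A_{\rm out}$ never use a pair of nodes twice. This removes the need for a bias correction. It also lets us control the inverse by second moments. We never bound the spectral norm of the noise, which under severe heterogeneity can be much larger than $\sqrt{\lambda_1}$.

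\subsection{Separating the large eigenvalues}

The ratios $f(\lambda_j)/\sqrt{\lambda_1}$ can still be unbounded and arbitrarily close to each other. The next lemma shows that a rough fit to many power sums determines both the number of large ratios and their contribution to the low-order sums. It uses an annihilating polynomial, as in Prony's method.

\begin{lemma}\label{lem:power}
Let $z_1,\ldots,z_m\in\mathbb C$, $\sigma_1,\ldots,\sigma_m\in\{\pm1\}$ and $L\ge m+2$. Suppose $|\sum_j\sigma_jz_j^k|\le B$ for $3\le k\le L$. Let $1<\rho\le3$ and $0<\eta\le1$ satisfy $\bigl||z_j|-\rho\bigr|\ge\eta$ for all $j$. Then
\[
\Bigl|\sum_{j:|z_j|>\rho}\sigma_jz_j^k\Bigr|\le mB(15/\eta)^m\rho^{k-L-1},\qquad 0\le k\le L.
\]
\end{lemma}

The next lemma says that entries of modulus between $1$ and $3$ do not make \eqref{game} harder. Define $\overline{\mathcal S}_r(a)$ like $\mathcal S_r(a)$, but with $a\le|s_j|\le3$. Call a randomized rule {\it regular} if its decision probabilities are Lipschitz functions of finitely many $Y_k$.

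\begin{lemma}\label{lem:game}
Let $R=R_r(a;v)$ and $\gamma>0$.
(i) Some regular rule has error at most $R+\gamma$ on all of $\overline{\mathcal S}_r(a)$.
(ii) Some prior on $\mathcal S_r(a)$ has Bayes error $R$.
(iii) Some finitely supported prior on $\mathcal S_r(a)$, with all $|s_j|>a$, has Bayes error at least $R-\gamma$.
\end{lemma}

We can now define CCF*. For $1\le b\le m_0$, let $\phi_b$ be a rule from (i) for $(r,v)=(m_0-b,v^{(b)})$, with tolerance $\gamma/2$. Choose $L_0$ so that these rules use only $Y_3,\ldots,Y_{L_0}$, and let $L\ge L_0$ be a large constant.
\begin{itemize}
\item {\it (a*). Scaling}. Find the $m_0$ complex numbers whose first $m_0$ power sums are $C_4,C_8,\ldots,C_{4m_0}$. Let $\hat\lambda$ be the fourth root of their largest modulus. Put $\widetilde Y_k=S_k/\hat\lambda^{k/2}$ and $\hat v_k=C_k/\hat\lambda^k$.
\item {\it (b*). Rough fit}. Choose $\hat\zeta\in\mathbb C^{m_0}$ minimizing $\max_{3\le k\le L}|\widetilde Y_k-p_k(\hat\zeta)|$ to within $1$. Draw $\rho$ uniformly from $[2,3]$ and let $\hat b=\#\{j:|\hat\zeta_j|>\rho\}$. If $\hat b=0$, output $1$.
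\item {\it (c*). Decision}. With new independent $N(0,1)$ variables $Z_k'$, set
\[
Y_k^\circ=\mathrm{Re}\Bigl(\widetilde Y_k-\sum_{|\hat\zeta_j|>\rho}\hat\zeta_j^k\Bigr)+\sqrt{2k(v_k^{(\hat b)}-\hat v_k)_+}\;Z_k',\qquad 3\le k\le L_0.
\]
Output $\hat b+\phi_{\hat b}(Y^\circ)$.
\end{itemize}

\subsection{The challenge in the lower bound}

A matching lower bound needs, for each $s$, a DCBM in which cycle counts carry all the information. Equal $\theta_i$ will not do in general, since an SBM with many communities can be detected below the Kesten--Stigum level \cite{BMNN}. We therefore spread $\|\theta\|^2$ evenly over a slowly growing number of scales. A weighted sum of bounded standardized variables with such weights is sub-Gaussian with variance proxy $1+o(1)$. This keeps the second moment of the likelihood ratio bounded whenever all $|s_j|<1$, for any number of communities.

\section{Discussions}\label{sec:disc}

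We have identified the limiting minimax error for small $\kappa$, its order near $\mathrm{SNR}=1$ for all $\kappa<1$, and the region of consistency for all $\kappa\le1$. Some questions remain. When $m_0\ge3$ and $\kappa>\kappa_0$, we have only the two bounds of Theorem~\ref{thm:main}, and we do not know whether the exponent $1/16$ persists at $\kappa=1$. We have no closed form for $R_r(a)$ in general. Our least favorable models have $\theta_{\max}/\theta_{\min}\to\infty$, though arbitrarily slowly, so the answer for the SBM may be smaller. The confidence bound may be conservative, since we only bound $\psi_n^{(K)}$ by an asymptotically $\chi^2$ variable. Finally, $m_0$ is fixed, and the tuning was chosen for the proofs. We make no claim about performance at moderate $n$.

\appendix

\section{Proof of the normality of clipped cycle counts}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Constants $C$ may depend on $m_0$, $c_0$ and the cycle lengths. Let $\delta=(\log n)^{-1/2}$, so that $T^C\delta^c\to0$ for all $C,c>0$. Let $t_i=\theta_i/\|\theta\|$ and $W=A-\Omega$; the diagonal of $W$ never enters a cycle count. Write $\Omega=\Xi\Lambda\Xi'$ with $\Lambda=\diag(\lambda_1,\ldots,\lambda_K)$ and $\Xi'\Xi=I_K$. Let $\xi_i'$ be row $i$ of $\Xi$, let $\Xi_V$ consist of the rows in $V$, and put $\Xi_g=\Xi_{V_g}$.

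With $H=\diag(\|\theta^{(k)}\|/\|\theta\|)$, the columns of $\|\theta\|^{-1}\Theta\Pi H^{-1}$ are an orthonormal basis of the range of $\Omega$. In this basis $\Omega$ is $\|\theta\|^2HPH$, which has nonnegative entries and diagonal entries at least $c_0\|\theta\|^2$. Hence
\begin{equation}\label{basic}
\begin{gathered}
\textstyle\sum_it_i^2=1,\qquad t_i\le\delta,\qquad \|\xi_i\|\le Ct_i,\\
\lambda_1\asymp\|\theta\|^2,\qquad \Omega_{ij}\le C\lambda_1t_it_j,\qquad \tr(\Omega^k)\asymp\lambda_1^k .
\end{gathered}
\end{equation}
Let $\chi$ be the sum of $t_i^2t_j^2$ over pairs $(i,j)$ of the same color, so $\E\chi\le2\delta^2$. Each entry of $\Xi_g'\Xi_g$ has variance at most $C\sum t_i^4\le C\delta^2$. So with probability $1-o(1)$,
\begin{equation}\label{design}
\chi\le C\sqrt\delta,\qquad \|\Xi_g'\Xi_g-\epsilon I\|\le C\sqrt\delta\ \ (g=1,2,3),\qquad \|\Xi_0'\Xi_0-(1-3\epsilon)I\|\le C\sqrt\delta .
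\end{equation}
We condition on colors and groups satisfying \eqref{design}. A union bound over two positions with the same color gives
\begin{equation}\label{collide}
|\cyc_k(B)-\tr(B^k)|\le k^2\beta^k\chi\qquad\text{if }|B_{ij}|\le\beta t_it_j\text{ for all }i,j.
\end{equation}
Let $D=\diag(\sqrt{t_u})$, on the relevant set of nodes. We use three lemmas, proved below.

\begin{lemma}\label{lem:expand}
For $i,j$ in a set $V$, let the scalars $w_{ij}=w_{ji}$ $(i<j)$ and all coordinates of the vectors $x_i,y_i$ be independent, real and centered, with
$\E w_{ij}^2\le Ct_it_j$ and $\E x_i(u)^2+\E y_i(u)^2\le Ct_it_u$.
Let $\xi_i$ be any non-random vectors of bounded dimension with $\|\xi_i\|\le Ct_i$. For $i\ne j$, let
\begin{equation}\label{five}
B_{ij}=w_{ij}+\xi_i'B^{00}\xi_j+x_i'B^{10}\xi_j+\xi_i'B^{01}y_j+x_i'B^{11}y_j,
\end{equation}
where the four complex matrices are non-random and satisfy
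\[
\|B^{00}\|\le T^3,\qquad \|DB^{10}\|_F+\|B^{01}D\|_F\le\delta^{1/4},\qquad \|DB^{11}D\|_F\le T^{-1/2}.
\]
Then $\cyc_k(B)-\cyc_k(w)-\tr[(B^{00}\Xi_V'\Xi_V)^k]\to0$ in $L^2$, uniformly over such matrices.
\end{lemma}

\begin{lemma}\label{lem:clt}
If $\Xi_V'\Xi_V\to I$ and $W_V$ is the $V\times V$ block of $W$, then $\cyc_k(W_V)/\sqrt{2k\,\tr(\Omega^k)}$, $3\le k\le L$, converge jointly to independent $N(0,1)$ variables.
\end{lemma}

\begin{lemma}\label{lem:res}
Let $N$ have zero diagonal and independent centered entries with $\E|N_{uv}|^2\le\eta t_ut_v$, where $\eta\to0$. Let $X$ be non-random, with boundedly many columns and with row $u$ of norm at most $Ct_u$. Then $G=(I-N)^{-1}$ exists with probability $1-o(1)$, and
\[
\|X'GX-X'X\|=O_P(\delta),\quad \|DGX\|_F+\|X'GD\|_F=O_P(\sqrt\delta),\quad \|DGD\|_F=O_P(1).
\]
\end{lemma}

First apply Lemma~\ref{lem:expand} to $A/\lambda_1$, with $w=W/\lambda_1$, $B^{00}=\Lambda/\lambda_1$ and the other three matrices zero. By Lemma~\ref{lem:clt}, $\cyc_k(w)=O_P(\lambda_1^{-k/2})$. This proves $C_k/\tr(\Omega^k)\to1$.

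It follows that, with probability $1-o(1)$, $\tau$ takes one of two non-random values, both of order $T^2\sqrt{\lambda_1}$. By a union bound and Lemma~\ref{lem:clt}, it suffices to show for non-random $\tau$ of this order that
\begin{equation}\label{goal}
\cyc_k(\widetilde A)=(1-3\epsilon)^k\sum_jf(\lambda_j)^k+\cyc_k(W_{00})+o_P(\lambda_1^{k/2}).
\end{equation}
Divide $A,W,\Lambda,\tau$ by $\sqrt{\lambda_1}$ and multiply $z$ by it, keeping the same symbols. Now $\E W_{ij}^2\le Ct_it_j$ for $i\ne j$, $\tau\asymp T^2$ and $|z|\asymp1/T$.

Define $W_{\rm in},W_\circ,W_{\rm out}$ from $W$ as in step (b), and put $N=zW_\circ$. Let $J$ be the $3\times3$ matrix with $J_{12}=J_{23}=J_{31}=1$ and zeros elsewhere. Put
\[
X=\diag(\Xi_1,\Xi_2,\Xi_3),\quad \Gamma=zJ\otimes\Lambda,\quad \mathbf u=e_3\otimes I_K,\quad \mathbf v=(e_1-e_3)\otimes I_K .
\]
Since $e_3'J=e_1'$ and $J(e_1-e_3)=e_3-e_2$,
\[
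z\begin{bmatrix}A_{00}&A_{\rm in}\\A_{\rm out}&A_\circ\end{bmatrix}
=\begin{bmatrix}zW_{00}&zW_{\rm in}\\zW_{\rm out}&N\end{bmatrix}
+\begin{bmatrix}\Xi_0\mathbf u'\\X\end{bmatrix}\Gamma\begin{bmatrix}\mathbf v\Xi_0'&X'\end{bmatrix}.
\]
Lemma~\ref{lem:res} applies with $\eta=C/T^2$, and gives $X'GX=\epsilon I+O_P(\sqrt\delta)$.

The matrix $\Gamma^{-1}$ is normal. Its eigenvalues lie on lines through $0$ making an angle of at least $\pi/6$ with the real axis. So $M_0=(\Gamma^{-1}-\epsilon I)^{-1}$ has norm at most $2T$, however large $\Lambda$ is. Therefore $M=(\Gamma^{-1}-X'GX)^{-1}$ exists with probability $1-o(1)$, and $\|M-M_0\|=O_P(T^2\sqrt\delta)$. Consider
\[
\begin{bmatrix}zW_{00}&zW_{\rm in}&\Xi_0\mathbf u'\\zW_{\rm out}&N-I&X\\\mathbf v\Xi_0'&X'&-\Gamma^{-1}\end{bmatrix}.
\]
When $G$ and $M$ exist, its lower right $2\times2$ block matrix is invertible, and hence so is $I-zA_\circ$. Eliminating the third block and then the second leaves the Schur complement $z\widetilde A$. The opposite order of elimination gives
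\[
z\widetilde A=zW_{00}+z^2W_{\rm in}GW_{\rm out}+(\Xi_0\mathbf u'+zW_{\rm in}GX)\,M\,(\mathbf v\Xi_0'+zX'GW_{\rm out}).
\]
So $\widetilde A$ has the form \eqref{five}, with $w=W_{00}$, $x_i'$ the rows of $W_{\rm in}$, $y_j$ the columns of $W_{\rm out}$, and
\[
B^{00}=z^{-1}\mathbf u'M\mathbf v,\quad B^{10}=GXM\mathbf v,\quad B^{01}=\mathbf u'MX'G,\quad B^{11}=z(G+GXMX'G).
\]
These four matrices depend only on $W_\circ$, which is independent of $w$, the $x_i$ and the $y_j$.

The matrix $z^{-1}\mathbf u'M_0\mathbf v$ is diagonal. With $x=\epsilon z\lambda_j=\ii\lambda_j/\tau$, its $j$th entry is
\[
\lambda_j\,e_1'(I-xJ)^{-1}(e_1-e_3)=\lambda_j\frac{e_1'(I+xJ+x^2J^2)(e_1-e_3)}{1-x^3}=\lambda_j\frac{1-x^2}{1-x^3}=f(\lambda_j).
\]
Thus $B^{00}=f(\Lambda)+O_P(T^3\sqrt\delta)$, and $\|f(\Lambda)\|\le CT^2$ by \eqref{f}. Lemma~\ref{lem:res} also gives $\|DB^{10}\|_F+\|B^{01}D\|_F=O_P(T\sqrt\delta)$ and $\|DB^{11}D\|_F=O_P(1/T)$. With probability $1-o(1)$ we may therefore apply Lemma~\ref{lem:expand} conditionally on $W_\circ$. By \eqref{design},
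\[
\tr[(B^{00}\Xi_0'\Xi_0)^k]=(1-3\epsilon)^k\sum_jf(\lambda_j)^k+O_P(T^C\sqrt\delta).
\]
This proves \eqref{goal}. \qed

\subsection{Proof of Lemma~\ref{lem:expand}}

Up to a constant, the $L^2$ norms of the five terms in \eqref{five} are at most
\begin{equation}\label{norms}
t_i^{1/2}t_j^{1/2},\qquad T^3\,t_it_j,\qquad \delta^{1/4}\,t_i^{1/2}t_j,\qquad \delta^{1/4}\,t_it_j^{1/2},\qquad T^{-1/2}\,t_i^{1/2}t_j^{1/2}.
\end{equation}
Call an endpoint of a term {\it noisy} if its exponent here is $1/2$. Expand $\cyc_k(B)$ into $5^k$ sums, one for each choice of a term on each edge. Choosing the first term everywhere gives $\cyc_k(w)$. Choosing the second everywhere gives the stated trace up to $O(T^{3k}\sqrt\delta)$, by \eqref{collide}.

Fix any other choice. Let $\beta$ be the product of its $k$ coefficients in \eqref{norms}. Each position on the cycle is an endpoint of two terms. Call it {\it active} if it is noisy for at least one of them, and let $\nu$ be the number of positions that are noisy for exactly one. For a tuple $\mathbf i$ of distinct nodes at the active positions, let $F(\mathbf i)$ be the sum over the nodes at the other positions.

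The $k$ factors of a summand are independent, because the edge from $i$ to $j$ uses only $w_{ij},x_i,y_j$. An inactive position contributes $\sum_it_i^2\le1$ to the triangle inequality for $\|F(\mathbf i)\|_{L^2}$. After squaring and summing over $\mathbf i$, an active position contributes $\sum t_i^2\le1$ if it is noisy twice and $\sum t_i^3\le\delta$ if it is noisy once. Hence
\[
\sum_{\mathbf i}\E|F(\mathbf i)|^2\le C\beta^2\delta^\nu .
\]
Suppose $\mathbf i$ contains a node $u$ absent from $\mathbf i'$. Then $F(\mathbf i)$ is linear and homogeneous in $x_u$, in $y_u$ or in some $w_{uj}$, and $F(\mathbf i')$ does not involve that variable. So the two are orthogonal. Each $F(\mathbf i)$ is thus orthogonal to all but at most $k!$ of the terms, and the whole sum has second moment at most $C\beta^2\delta^\nu$.

If the third or fourth term is used, this is $O(T^{6k}\sqrt\delta)$. If neither is used but the second is, then $\nu\ge1$ and it is $O(T^{6k}\delta)$. Otherwise only the first and fifth are used, the fifth at least once, and it is $O(1/T)$. \qed

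\subsection{Proof of Lemma~\ref{lem:clt}}

This is a version of the central limit theorem for signed cycles \cite{Ban,JKTW}. The sum $\cyc_k(W_V)$ is $2k$ times a sum of orthogonal monomials, one for each $k$-cycle with distinct colors. Since $\max\Omega_{ij}\to0$, its variance is $(1+o(1))2k\,\cyc_k(\Omega_V)$. By \eqref{basic} and \eqref{collide}, this is $(1+o(1))2k\,\tr(\Omega^k)$.

Consider a mixed moment of counts of lengths $k_1,\ldots,k_r$, normalized by $\|\theta\|^{k_1+\cdots+k_r}$. A tuple of cycles contributes only if it covers each of its edges at least twice. Suppose its union has $v$ nodes and $e$ edges. Then $2v\le\sum k_l$, and $e\ge v$ because all degrees are at least $2$. As $\E|W_{ij}|^p\le C\theta_i\theta_j$ for $p\ge2$, the tuples of a given shape contribute at most
\[
C\prod_{u}\sum_i\theta_i^{\deg u}\le C\|\theta\|^{2v}\theta_{\max}^{2(e-v)} .
\]
After normalization this tends to $0$ unless $2v=\sum k_l$ and $e=v$. In that case the tuple consists of node-disjoint cycles, each taken exactly twice. Dropping the disjointness from the resulting sum of products of variances changes the normalized sum by $O(\sum t_i^4)=o(1)$. So the mixed moments converge to those given by Wick's formula for independent Gaussians. \qed

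\subsection{Proof of Lemma~\ref{lem:res}}

For a set $\mathcal F$ of directed edges, let $N_{\mathcal F}$ be the product of the corresponding entries. Different sets give orthogonal monomials. Let $\mathcal C$ range over families of node-disjoint directed cycles, with $|\mathcal C|$ the number of cycles. Let $\wp$ range over self-avoiding directed paths. The Leibniz formula gives
\[
\Delta:=\det(I-N)=\sum_{\mathcal C}(-1)^{|\mathcal C|}N_{\mathcal C},\qquad
\mathrm{adj}(I-N)_{uv}=\sum_{\wp:u\to v}N_\wp\sum_{\mathcal C\text{ disjoint from }\wp}(-1)^{|\mathcal C|}N_{\mathcal C},
\]
where $\wp$ is the single node $u$ if $u=v$. We have $\sum_{\mathcal C}\E|N_{\mathcal C}|^2\le\exp(\sum_k\eta^k/k)=1/(1-\eta)$. The empty family contributes $1$, so $\E|\Delta-1|^2\le C\eta$.

Put $E=\mathrm{adj}(I-N)-\Delta I$, so that $G=I+E/\Delta$. The paths of length $l$ from $u$ to $v$ have total second moment at most $\eta^lt_ut_v$. The entry $E_{uu}$ involves only families with a cycle through $u$, and such cycles of length $l$ have total second moment at most $\eta^lt_u^2$. Hence $\E|E_{uv}|^2\le C\eta t_ut_v$ for all $u,v$. The off-diagonal entries of $E$ are mutually orthogonal, since the edge set of $\wp\cup\mathcal C$ determines the endpoints of $\wp$.

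Treating the diagonal of $E$ separately and using $\sum t_u^3\le\delta$, we get
\[
\E\|X'EX\|_F^2\le C\delta^2,\qquad \E\|DEX\|_F^2+\E\|X'ED\|_F^2\le C\delta,\qquad \E\|DED\|_F^2\le C.
\]
Finally, $\|DX\|_F^2\le C\delta$ and $\|D^2\|_F\le1$. \qed

\section{Proofs of the upper bounds}

A bound along every sequence of models is a uniform bound, so we argue along sequences.

\subsection{Proof of Theorems~\ref{thm:CLB} and \ref{thm:under}}

Taking $\zeta_j=f(\lambda_j)$ gives $\psi_n^{(K)}\le\sum_k|Z_{n,k}|^2$, and the right side converges in law to $\chi^2_{L-2}$. This proves Theorem~\ref{thm:CLB}.

For Theorem~\ref{thm:under} we may assume $a\le3$. With probability $1-\alpha+o(1)$ we have $\sum_k|Z_{n,k}|^2\le q$, $\tau\ge3\sqrt{\lambda_1}$, and $C_k\le2m_0\lambda_1^k$ for $3\le k\le L$. On this event $\widehat K_\alpha\le K$.

Suppose also that $\psi_n^{(m)}\le q$ for some $m<K$, and take $\zeta\in\mathbb C^m$ with objective at most $q+1$. Give the numbers $f(\lambda_j)/\sqrt{\lambda_1}$ the sign $+$ and the numbers $\zeta_j/\sqrt{\lambda_1}$ the sign $-$. Their signed power sums of orders $3,\ldots,L$ are at most $4\sqrt{m_0L(q+1)}\le C'L$ in modulus, since $q\le L/\alpha$. The first $K$ numbers have modulus at least $a$, by \eqref{f}. Choose $\rho\in[(1+a)/2,a)$ at distance at least $\eta(m_0,a)>0$ from all the moduli. Lemma~\ref{lem:power} with $k=0$ gives
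\[
1\le K-m\le C''L\,\bigl((1+a)/2\bigr)^{-L},
\]
where $C',C''$ depend only on $(m_0,a,\alpha)$. This is false for large $L$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Take a sequence of models in $\M_n(a,\kappa)$. Passing to a subsequence, assume that $K$ is constant, that $\lambda_j/\sqrt{\lambda_1}\to s_j^*\in[-\infty,\infty]$, and that $\lambda_j/\lambda_1\to\ell_j$. Note that $s_1^*=\infty$, and that $\ell_j=0$ whenever $s_j^*$ is finite.

Theorem~\ref{thm:gauss}, Newton's identities and the continuity of polynomial roots give $\hat\lambda/\lambda_1\to1$ and $\hat v_k\to\sum_j\ell_j^k$ in probability. With $\zeta_j=f(\lambda_j)/\hat\lambda^{1/2}$,
\[
\widetilde Y_k=p_k(\zeta)+\sqrt{2k\hat v_k}\,Z_{n,k}.
\]
By \eqref{f}, $\zeta_j\to s_j^*$ if $s_j^*$ is finite, and $|\zeta_j|\to\infty$ otherwise, in probability.

Consider first the oracle version of CCF* that uses $\zeta$ in place of $\hat\zeta$. Fix $\rho$ different from all $|s_j^*|$. Let $b\ge1$ be the number of $j$ with $|s_j^*|>\rho$, and let $s^\circ$ collect the other $s_j^*$. Then $s^\circ\in\overline{\mathcal S}_{m_0-b}(a)$, $d(s^\circ)=K-b$ and $\sum_j\ell_j^k\le v_k^{(b)}$. The oracle count equals $b$ with probability $1-o(1)$, and the oracle $Y^\circ$ converges in law to \eqref{game} with $(s,v)=(s^\circ,v^{(b)})$. Since $\phi_b$ is regular, integrating over $\rho$ shows that the oracle errs with probability at most $\overline R(a,\kappa)+\gamma/2+o(1)$.

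Next let $\mathcal E$ be the event that $\max_{k\le L}|\widetilde Y_k-p_k(\zeta)|\le L$ and that $\rho$ is at distance at least $1/L$ from all $|\zeta_j|$ and $|\hat\zeta_j|$. Writing $\bar\Phi$ for the standard normal tail,
\[
\limsup_n\PP(\mathcal E^c)\le2L\,\bar\Phi\bigl(\sqrt{L/(2m_0)}\bigr)+4m_0/L .
\]
The vector $\zeta$, padded with zeros, is a candidate in step (b*). So on $\mathcal E$ we have $|p_k(\zeta)-p_k(\hat\zeta)|\le2L+1$ for $3\le k\le L$. Lemma~\ref{lem:power} then gives, for $0\le k\le L_0$,
\[
\Bigl|\sum_{|\zeta_j|>\rho}\zeta_j^k-\sum_{|\hat\zeta_j|>\rho}\hat\zeta_j^k\Bigr|\le\Delta_L:=2m_0(2L+1)(15L)^{2m_0}2^{L_0-L-1}.
\]
As $L\to\infty$, $\Delta_L\to0$. Once $\Delta_L<1$, the case $k=0$ shows that $\hat b$ equals the oracle count. The other cases show that each $Y_k^\circ$ is within $\Delta_L$ of its oracle version. The Lipschitz constants of the $\phi_b$ do not depend on $L$. So for large $L$, the error of CCF* exceeds that of the oracle by at most $\gamma/2+o(1)$. \qed

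\subsection{Proof of Lemma~\ref{lem:power}}

Let $Q(w)=\prod_j(1-z_jw)$ and $g(w)=\sum_j\sigma_j(z_jw)^3/(1-z_jw)$. Let $g_L$ be the Taylor polynomial of $g$ of degree $L$; its coefficients have modulus at most $B$. The product $Qg$ is a polynomial of degree at most $m+2\le L$, and $Q(g-g_L)=O(w^{L+1})$. So $Q(g-g_L)$ is minus the part of $Qg_L$ of degree above $L$. On the circle $|w|=1/\rho$, this gives
\[
|Q(w)|\,|g(w)-g_L(w)|\le mB\rho^{-L-1}\prod_j(1+|z_j|).
\]
On this circle $|1-z_jw|\ge\bigl||z_j|-\rho\bigr|/3$, while $1+|z_j|\le5\bigl||z_j|-\rho\bigr|/\eta$. Hence $|g-g_L|\le mB(15/\eta)^m\rho^{-L-1}$ there. For $k\le L$, the function $(g-g_L)w^{-k-1}$ has no pole at $0$, and its residues inside the circle sum to $-\sum_{|z_j|>\rho}\sigma_jz_j^k$. Bounding its integral over the circle proves the claim. \qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}

\subsection{The least favorable models}

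Let $M_n\to\infty$ so slowly that $M_n\omega_n^2\log n=o(n)$, and let $i_0=\lceil n/M_n\rceil$. Put
\[
t_i^2=\frac1{H_n(i+i_0)},\qquad H_n=\sum_{i=1}^n\frac1{i+i_0},\qquad \theta_i=2\omega_nt_i .
\]
Then $H_n\to\infty$, $\|\theta\|=2\omega_n$ and $\theta_{\max}^2\log n\to0$. Moreover, for all $x>0$ and $B>1$,
\begin{equation}\label{scales}
\sum_it_i^2\,1\{x\le t_i\le Bx\}\le(1+2\log B)/H_n .
\end{equation}
Let $\PP_0$ be the one-community model with $\Omega=\theta\theta'$; it corresponds to the empty vector $s$. Now take $s$ of dimension $1\le d\le m_0-1$ with $a<|s_j|<1$, and put $\Sigma=\diag(s)$. Draw $u_1,\ldots,u_n$ independently and uniformly from the $d+1$ vertices of a regular simplex in $\mathbb R^d$, scaled to have mean $0$ and covariance $I_d$. Set
\[
\Omega_{ij}=\theta_i\theta_j\bigl(1+u_i'\Sigma u_j/\|\theta\|\bigr),
\]
and let $\PP_s$ be the marginal law of $A$.

Given the $u_i$, this is a DCBM with $K=d+1$. Its matrix $P$ is non-singular with entries $1+o(1)$, and rescaling it to unit diagonal multiplies each $\theta_i$ by $1+o(1)$. We have $\Omega=U\diag(\|\theta\|^2,\|\theta\|\Sigma)U'$, where $U$ has rows $t_i(1,u_i')$ and $U'U\to I$ in probability. By Ostrowski's theorem \cite[Theorem 4.5.9]{HJ}, each nonzero eigenvalue of $\Omega$ is the corresponding entry of this diagonal matrix times a number between the extreme eigenvalues of $U'U$. So the eigenvalues are $\|\theta\|^2$ and $s_j\|\theta\|$, up to factors $1+o_P(1)$. Each community has a share $1/K+o_P(1)$ of $\|\theta\|^2$. Hence the model belongs to $\M_n(a,\kappa)$ with probability $1-o(1)$.

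Let $\mathcal L_s=d\PP_s/d\PP_0$ and $\mu(s)=(p_k(s)/\sqrt{2k})_{k\ge3}$.

\begin{lemma}\label{lem:second}
$\E_0\mathcal L_s^2\to\exp(\|\mu(s)\|^2)$.
\end{lemma}

Fix a coloring with $\chi\le\sqrt\delta$, and let $X_k=\cyc_k\bigl((A-\theta\theta')/\|\theta\|\bigr)/\sqrt{2k}$. Condition on the $u_i$. Apply Lemma~\ref{lem:expand} with $w=W/\|\theta\|$, $\xi_i=t_iu_i$ and $B^{00}=\Sigma$, and then Lemma~\ref{lem:clt}. It follows that $X=(X_k)_{k\ge3}$ converges under $\PP_s$ to $\mu(s)+Z$ in finite-dimensional law, where $Z$ has independent $N(0,1)$ entries.

Take the finitely supported prior $\pi$ of Lemma~\ref{lem:game}(iii), with $r=m_0-1$ and $v\equiv1$. Under $\PP_0$, the pair $((\mathcal L_s)_s,X)$ is tight; let $((\mathcal L_s^\infty)_s,Z)$ be a subsequential limit. By Lemma~\ref{lem:second}, the $\mathcal L_s$ are uniformly integrable. So for bounded continuous $g$ depending on finitely many coordinates,
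\[
\E[\mathcal L_s^\infty g(Z)]=\lim\E_sg(X)=\E g(\mu(s)+Z).
\]
Thus $\E[\mathcal L_s^\infty\mid Z]=\exp(\mu(s)'Z-\|\mu(s)\|^2/2)$. The second moment of this conditional expectation is $\exp(\|\mu(s)\|^2)$, which by Fatou's lemma is at least $\E(\mathcal L_s^\infty)^2$. So $\mathcal L_s^\infty$ equals its conditional expectation, which is the likelihood ratio in \eqref{game}.

The Bayes error for estimating $K$ under $\pi$ is $1-\E_0\max_d\sum_{s:d(s)=d}\pi(s)\mathcal L_s$. By uniform integrability it converges to the Bayes error of $\pi$ in \eqref{game}, which is at least $R_{m_0-1}(a)-\gamma$. The sampled model lies in $\M_n(a,\kappa)$ with probability $1-o(1)$, and $\gamma$ is arbitrary. The bound follows. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Let $(\tilde u_i)$ be an independent copy of $(u_i)$. Put $h_i=u_i\otimes\tilde u_i$ and $\Upsilon=\Sigma\otimes\Sigma$. The $h_i$ are independent and bounded, with mean $0$ and covariance $I$. Also $\|\Upsilon\|<1$ and $\tr(\Upsilon^k)=p_k(s)^2$. Integrating over each edge gives
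\[
\E_0\mathcal L_s^2=\E\prod_{i<j}(1+g_{ij}),\qquad g_{ij}=\frac{t_it_j}{1-\theta_i\theta_j}\,h_i'\Upsilon h_j .
\]
With $G_p=\sum_it_i\theta_i^{p-1}h_i$, expanding the geometric series gives
\begin{equation}\label{quad}
\sum_{i<j}g_{ij}=\frac12\sum_{p\ge1}G_p'\Upsilon G_p-\frac12\sum_i\frac{t_i^2}{1-\theta_i^2}\,h_i'\Upsilon h_i .
\end{equation}
Let $\mathcal R=\sum_{p\ge2}\|G_p\|^2$, so $\E\mathcal R\le C\theta_{\max}^2\to0$. By Lindeberg's theorem, $G_1$ converges in law to $G_\infty\sim N(0,I)$. Since $\sum t_i^2h_ih_i'\to I$ in probability, the last sum in \eqref{quad} tends to $\tr(\Upsilon)$, and $\sum_{i<j}g_{ij}^2\to\tr(\Upsilon^2)/2$. Also $\max|g_{ij}|\to0$. Therefore the product converges in law to
\[
\exp\bigl(G_\infty'\Upsilon G_\infty/2-\tr(\Upsilon)/2-\tr(\Upsilon^2)/4\bigr).
\]
This limit has mean $\exp(\sum_{k\ge3}\tr(\Upsilon^k)/(2k))=\exp(\|\mu(s)\|^2)$.

It remains to prove uniform integrability. By \eqref{quad}, the product is at most $C\exp\{\|\Upsilon\|(\|G_1\|^2+\mathcal R)/2\}$. Suppose a vector $G\in\mathbb R^{d^2}$ satisfies $\E e^{y'G}\le e^{\sigma^2\|y\|^2/2}$ for all $y$. Averaging over a Gaussian $y$ gives
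\begin{equation}\label{subg}
\E e^{c\|G\|^2/2}\le(1-c\sigma^2)^{-d^2/2}\qquad\text{for }0<c<\sigma^{-2}.
\end{equation}
By Hoeffding's lemma, $G_p$ satisfies this hypothesis with $\sigma^2=C\theta_{\max}^{2p-2}$. So for every fixed $c>0$, Jensen's inequality gives $\E e^{c\mathcal R}\le\sum_{p\ge2}2^{1-p}\,\E\exp(c2^{p-1}\|G_p\|^2)=O(1)$.

For $G_1$ we need the sharp constant. Let $\Psi(y)=\log\E e^{y'h_1}$. Then $\Psi(y)\le C\min\{\|y\|,\|y\|^2\}$, and $\Psi(y)\sim\|y\|^2/2$ as $y\to0$. So for each $\gamma>0$ there is $B>1$ such that $\Psi(y)\le(1+\gamma)\|y\|^2/2$ whenever $\|y\|\notin[1/B,B]$. By \eqref{scales}, for all $y$,
\[
\log\E e^{y'G_1}=\sum_i\Psi(t_iy)\le\Bigl(\frac{1+\gamma}2+\frac{C(1+4\log B)}{H_n}\Bigr)\|y\|^2 .
\]
Hence \eqref{subg} gives $\E e^{c\|G_1\|^2/2}=O(1)$ for every fixed $c<1$. Since $\|\Upsilon\|<1$, H\"older's inequality shows that the product is bounded in $L^p$ for some $p>1$. \qed

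\section{Proofs for the Gaussian sequence problem}

\subsection{Proof of Theorem~\ref{thm:value}}

{\it Part (c).} Let $v\equiv1$. The laws of $Y$ for $s\in\mathcal S_r(a)$ are mutually absolutely continuous, since $\|\mu(s)\|<\infty$. We take densities with respect to pure noise. Let $\pi$ be the prior of Lemma~\ref{lem:game}(ii) on $\mathcal S_{r-1}(a)$. Let $g_d$ be the $\pi$-integral of the density over $\{d(s)=d\}$, and put $g=\max_dg_d$. Then $g>0$ almost surely and $\E_0g=1-R_{r-1}(a)$.

Now move mass $w$ to a point of dimension $r$, with density $g_*$. The Bayes probability of success becomes
\[
\E_0\max\{(1-w)g,wg_*\}=(1-w)\E_0g+w\,\E_0\bigl(g_*-(1-w)g/w\bigr)_+ .
\]
The last expectation tends to $0$ as $w\to0$, so this is below $\E_0g$ for small $w$. Thus $R_r(a)>R_{r-1}(a)\ge R_0(a)=0$.

A uniform guess shows that $R_r(a;v)\le1-1/(r+1)$ for every $v$. As $a\to0$, the laws for the vectors $(a,\ldots,a)$ of dimensions $0,\ldots,r$ merge in total variation. So $R_r(a)\to1-1/(r+1)$.

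{\it Part (a).} For $\kappa\le1/2$, the Kullback--Leibler divergence between the noise laws for $v^{(b)}$ and $v\equiv1$ is at most $\sum_k(v_k^{(b)}-1)^2\le C\kappa^6$. By Pinsker's inequality,
\[
R_{m_0-b}(a;v^{(b)})\le R_{m_0-2}(a)+C\kappa^3,\qquad b\ge2 .
\]
By (c), this is below $R_{m_0-1}(a)$ for small $\kappa$. For any $\kappa$, the terms with $b\ge2$ are also at most $1-1/(m_0-1)$. This is below $R_{m_0-1}(a)$ if $m_0=2$ or if $a$ is small.

{\it Part (b).} Let $h=\log(1/(1-a))$. Testing the empty vector against $s=(a)$ gives
\begin{equation}\label{twopoint}
R_{m_0-1}(a)\ge\bar\Phi(\sigma/2),\qquad \sigma^2=\sum_{k\ge3}\frac{a^{2k}}{2k}=-\frac{\log(1-a^2)}2-\frac{a^2}2-\frac{a^4}4 .
\end{equation}
Here $(\sigma/2)^2=h/8+O(1)$.

For the upper bound we round linear statistics, in the spirit of \cite{JCL}. Let $k_*=\lfloor1/(1-a)\rfloor$ and $h_*=\sum_{k=3}^{k_*}1/k=h+O(1)$. Estimate the numbers of positive and of negative entries of $s$ by the integers nearest to
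\[
\hat d_\pm=\frac1{h_*}\sum_{k=3}^{k_*}\frac{(\pm1)^kY_k}k .
\]
For $a\le x<1$ we have $0\le\sum_{k=3}^{k_*}(1-x^k)/k\le k_*(1-x)\le1$ and $|\sum_{k=3}^{k_*}(-x)^k/k|\le1$. So each bias is at most $m_0/h_*$.

For $v=v^{(b)}$ with $\kappa<1$, each variance is $(2h_*+O(1))/h_*^2$. The error is then at most
\[
4\bar\Phi\Bigl(\frac{h_*/2-m_0}{\sqrt{2h_*+O(1)}}\Bigr)=4\bar\Phi\bigl(\sqrt{h/8+O(1)}\bigr).
\]
Since $\bar\Phi(x)\asymp e^{-x^2/2}/x$ for $x\ge1$, both bounds have order $e^{-h/16}/\sqrt h$. For $\kappa=1$, each variance is at most $2m_0/h_*$, so the error still tends to $0$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}

Let $R^+$ be the infimum, over regular rules, of the maximal error on $\overline{\mathcal S}_r(a)$. Clearly $R\le R^+$. Regular rules form a convex set, and the error of each is continuous on the compact set $\overline{\mathcal S}_r(a)$. Sion's minimax theorem \cite{Sion} allows infimum and maximum to be exchanged for a separately continuous bi-affine function on two convex sets, one of which is compact. So there is a prior $\pi$ on $\overline{\mathcal S}_r(a)$ under which the infimum of the average error over regular rules is $R^+$. Regular rules are dense among all rules in $L^1$ of the marginal law of $Y$. Hence $R^+$ is the Bayes error of $\pi$.

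Split $s$ into the multiset $s^{\rm out}$ of entries with modulus at least $1$ and the remaining vector $s^{\rm in}$. We claim that $Y$ determines $s^{\rm out}$ almost surely. Let $\mathcal Z$ be the linear space of sequences $(e_k)$ with $e_k=O(k)$ and $\sum_{k\le M}(\pm1)^ke_k/k=o(\log M)$ for both signs. It contains $(p_k(s^{\rm in}))_k$. It contains the noise almost surely, by the Borel--Cantelli lemma and Kolmogorov's strong law, as $\sum_k1/(k\log^2k)<\infty$. So $Y-p(s^{\rm out})\in\mathcal Z$ almost surely.

At most one multiset has this property. Indeed, the power sums of two different multisets differ by $e_k=\sum_xn_xx^k$, a nonempty finite sum over real $|x|\ge1$ with nonzero integers $n_x$. If some $|x|>1$, then $e_k$ grows exponentially along the even or the odd $k$. Otherwise $\sum_{k\le M}(\pm1)^ke_k/k=n_{\pm1}\log M+O(1)$. In both cases $e\notin\mathcal Z$. So the posterior of $s^{\rm out}$ is almost surely a point mass.

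Therefore $R^+$ is the average, over $s^{\rm out}$, of the Bayes error for guessing $d(s^{\rm in})$ from $Y-p(s^{\rm out})$ under the conditional prior. Each conditional prior lives on $\mathcal S_r(a)$, so its Bayes error is at most $R$. Hence $R^+=R$, and almost every conditional prior has Bayes error $R$. This proves (i) and (ii).

The law of $Y$ is continuous in total variation on $\mathcal S_r(a)$, because $\mu$ is continuous into $\ell^2$. Push the prior in (ii) forward by finite-valued maps that preserve dimension, take values with all $a<|s_j|<1$, and converge pointwise to the identity. By dominated convergence the Bayes errors converge to $R$. This proves (iii). \qed

\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. {\it J. ACM} 42, 1995.
\bibitem{Ban} D. Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. {\it Electron. J. Probab.} 23, 2018.
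\bibitem{BM} D. Banerjee and Z. Ma. Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. {\it COLT}, 2016.
\bibitem{BCG} C. Bordenave, D. Chafa\"i and D. Garc\'ia-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. {\it Probab. Theory Related Fields} 182, 2022.
\bibitem{BCN} C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. {\it Found. Comput. Math.} 23, 2023.
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. {\it Ann. Probab.} 46, 2018.
\bibitem{CLM} A. Cerqueira, F. Leonardi and C. Matias. Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.
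\bibitem{CCF} Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. {\it Ann. Statist.} 49, 2021.
\bibitem{DM} D. Dong and T. McKenzie. The Bethe--Hessian down to the percolation threshold. arXiv:2608.16672.
\bibitem{GLM} L. Gulikers, M. Lelarge and L. Massouli\'e. Non-backtracking spectrum of degree-corrected stochastic block models. arXiv:1609.02487.
\bibitem{HLY} Y. Han, J. O. Lee and W. Yang. Spectral properties and weak detection in stochastic block models. arXiv:2309.08183.
\bibitem{HS} S. B. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. {\it FOCS}, 2017.
\bibitem{HJ} R. A. Horn and C. R. Johnson. {\it Matrix Analysis}. Cambridge University Press, 1985.
\bibitem{Janson} S. Janson. Random regular graphs: asymptotic distributions and contiguity. {\it Combin. Probab. Comput.} 4, 1995.
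\bibitem{JKL} J. Jin, Z. T. Ke and S. Luo. Optimal adaptivity of signed-polygon statistics for network testing. {\it Ann. Statist.} 49, 2021.
\bibitem{JKLW} J. Jin, Z. T. Ke, S. Luo and M. Wang. Optimal estimation of the number of communities. arXiv:2009.09177.
\bibitem{JKTW} J. Jin, Z. T. Ke, J. Tang and J. Wang. Network goodness-of-fit for the block-model family. arXiv:2502.08609.
\bibitem{JCL} J. H. Jung, H. W. Chung and J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676.
\bibitem{KN} B. Karrer and M. E. J. Newman. Stochastic blockmodels and community structure in networks. {\it Phys. Rev. E} 83, 2011.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Stochastic block models and reconstruction. arXiv:1202.1499.
\bibitem{MSS} E. Mossel, A. Sly and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
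\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Signal detection in high dimension: the multispiked case. {\it Ann. Statist.} 42, 2014.
\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. {\it Ann. Statist.} 46, 2018.
\bibitem{Sion} M. Sion. On general minimax theorems. {\it Pacific J. Math.} 8, 1958.
\bibitem{SM} L. Stephan and L. Massouli\'e. Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\bibitem{SZ} L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. Preprint, 2024.
\bibitem{Wu} Y. Wu, X. Ding, J. Zhang, W. Lan and C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
\end{thebibliography}

\end{document}
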